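# Existence of Moments, Minimal Cell Sizes, and Rate Restrictions for Partitioning Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioning estimator fits a polynomial of degree $p\ge1$ in $d$ covariates, with $m$ coefficients, to the $N\ge m$ observations in a cell. Suppose the covariate density is bounded above and away from zero. We show that the reciprocal of the smallest singular value of the cell's design matrix has finite moments exactly of the orders below $(N-d)/p$, in every dimension and degree, once $N\ge 2m-d-2$. If $p\le2$, $d=1$, or $d\ge4p^5$, the critical order is $\min\{N-m+1,(N-d)/p\}$ for every $N$. For each degree this settles all but finitely many pairs $(d,N)$, and an example shows that the formula has exceptions in high degree. In the settled cases, with a continuous density and nondegenerate errors having $q\ge2$ bounded conditional moments, we find the smallest cell size at which the $L_q$ risk is finite, and the exact constant in the logarithmic rate restriction needed with smaller cells.

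**Keywords:** nonparametric estimation, partitioning, existence of moments, trimming, random design, Remez inequality.

**JEL Classification:** C14, C21.

## 1 INTRODUCTION

Partitioning estimators divide the support of the covariates into $J^d$ cells and run a polynomial regression in each. Cattaneo and Farrell (2011), henceforth CF, obtain optimal rates in probability under the restriction $J^d\log J^d=o(n)$. Their analysis of expected loss stops at piecewise constant fits, because higher degrees involve the inverse of a random Gram matrix. The same matrix destabilizes the quadratic fits in their simulations, and they leave the study of trimming open.

The simplest trimming rule fits a polynomial only in cells with at least $\tau$ observations. Its effect is governed by a finite-sample question: how many moments does polynomial least squares have when $m$ coefficients are fitted to $N$ random points? With $m$ jointly Gaussian regressors, the moments of order below $N-m+1$ exist. Polynomial regressors behave differently. If the points lie within $\delta$ of a hyperplane, then the $p$-th power of its equation is of order $\delta^p$ at all of them.

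This paper gives three sets of results, for covariate densities bounded above and away from zero. First, the hyperplane configuration is the least favorable one whenever $N\ge2m-d-2$, so the critical order is then exactly $(N-d)/p$. More generally, the critical order equals
$$a_N=\min\Big\{N-m+1,\ \frac{N-d}{p}\Big\}$$
for all $N\ge m$ if $p\le2$, $d=1$, or $d\ge4p^5$, and it does so at $N=m$ for all $d$ and $p$.

Second, the formula is not universal. In every dimension $d\ge2$ it fails at high degrees, even when $N/m$ stays above one.

Third, we find how far the mean-square theory of CF can be extended. Suppose the formula holds at $N=\tau$, the density is continuous, and the errors are nondegenerate with $q\ge2$ bounded conditional moments. If $q<a_\tau$, the $L_q$ risk has the optimal order with no logarithmic restriction. If $q\ge a_\tau$, the risk is infinite. If $q>a_\tau$, the rate survives in probability when the sparsest cell expects $\gamma\log J^d$ observations with $\gamma>1-a_\tau/q$, and the error diverges when $\gamma<1-a_\tau/q$.

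Section 2 defines the estimator and reviews earlier work. Section 3 treats a single cell, and Section 4 treats the full estimator. All proofs are in the appendix.

## 2 THE ESTIMATOR AND THE LITERATURE

### 2.1 THE TRIMMED PARTITIONING ESTIMATOR

Fix a degree $p\ge1$, which is $K-1$ in the notation of CF, and a number $q\ge2$. Write $\mu(x)=\mathbb E[Y|X=x]$ and $\varepsilon=Y-\mu(X)$.

**Assumption 1.**

- (a) $(Y_i,X_i)$, $i\le n$, are i.i.d., and $X\in[0,1]^d$ has a continuous density $f$ with minimum $\underline f>0$.
- (b) $\mathbb E[|\varepsilon|^q\,|X]$ is bounded, and $\mathbb E[|\varepsilon|\,|X]$ is bounded away from zero.
- (c) $\mu$ is Hölder smooth of order $s\in(0,p+1]$.

**Remarks on Assumption 1.**

i. Continuity of $f$ serves only to identify the constant in Theorem 4.

ii. The lower bound in (b) excludes degenerate errors and is used only for the negative results. Bounded errors are allowed, so the heavy tails below come from the design.

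iii. Part (c) gives, on each cube of side $1/J$, a polynomial of degree at most $p$ within $CJ^{-s}$ of $\mu$.

Let $\mathcal P_k$ be the space of real polynomials of total degree at most $k$ in $d$ variables. Its dimension is $m_k=\binom{k+d}{d}$, and we put $m=m_p$. Let $R(z)$ be the vector of monomials spanning $\mathcal P_p$, and let $\|u\|$ be the Euclidean norm of the coefficients of $u$.

Divide $[0,1]^d$ into $J^d$ equal cubes $P_j$, and let $N_j$ count the observations in $P_j$. For a fixed integer $\tau\ge m$, the estimator $\hat\mu_\tau$ is the least squares fit from $\mathcal P_p$ on each cell with $N_j\ge\tau$, and is zero on the other cells. Thus $\hat\mu_m$ agrees with the estimator of CF wherever the fit is unique. Our negative results use only cells with $N_j=\tau$, so they hold whatever is done in smaller cells. We write $\|g\|_q^q=\int|g|^qf$.

### 2.2 RELATED LITERATURE

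Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) extend the optimal rates of CF to other series estimators. Cattaneo and Farrell (2013) and Cattaneo, Farrell, and Feng (2020) give mean-square expansions for general degrees, conditional on the covariates. These arguments work on the event that the Gram matrix is close to its mean, and do not describe its lower tail.

Seifert and Gasser (1996) show that local polynomials with compactly supported weights have infinite unconditional variance. Binev, Cohen, Dahmen, and DeVore (2007) show that piecewise polynomial least squares can fail to satisfy optimal high-probability bounds under general designs. Exact moment thresholds are classical under normality, both for random regressors (Breiman and Freedman 1983) and for $k$-class estimators (Kinal 1980).

The closest result for non-Gaussian regressors is that of Mourtada (2022). Under a small-ball condition, he bounds moments of the inverse Gram matrix up to an order proportional to $N$, and shows that proportionality cannot be improved. Polynomial regressors satisfy that condition by the Remez inequality (Brudnyi and Ganzburg 1973; Carbery and Wright 2001). That theory gives the growth rate of the critical order. Theorem 1 gives its value.

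Our proofs borrow the cutting lemma of Chazelle and Friedman (1990), the containers studied by Dutta, Ghosh, and Moran (2022), a localization modeled on the two-ends argument of Wolff (1995), and sample compression (Littlestone and Warmuth 1986). The special role of hyperplanes below the exponent $2/p$ has a complex-analytic counterpart in the theorems of Bombieri (1970) and Skoda (1977). We prove the real, uniform version that we need directly.

## 3 EXISTENCE OF MOMENTS

### 3.1 THE CRITICAL ORDER

Let $Z_1,\dots,Z_N$ be independent and uniform on $\mathcal C=[-\frac12,\frac12]^d$, and put
$$\sigma_N=\min_{u\in\mathcal P_p,\ \|u\|=1}\Big(\sum_{i=1}^Nu(Z_i)^2\Big)^{1/2}.$$
This is the smallest singular value of the design matrix. Replacing the uniform law by a density bounded above and away from zero changes its tail probabilities only by constant factors.

We call an integer $N\ge m$ *covered* if at least one of the following holds:
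$$N\ge2m-d-2,\qquad p\le2,\qquad d=1,\qquad d\ge4p^5,\qquad N=m.$$

**Theorem 1.** *Let $N\ge m$ and $0<t\le1$.*

*(a) There is $c>0$, not depending on $t$, such that $\mathbb P[\sigma_N\le t]\ge ct^{a_N}$.*

*(b) If $N$ is covered, then $\mathbb P[\sigma_N\le t]\le C_at^a$ for every $a<a_N$.*

*Hence, for covered $N$ and $a>0$, $\mathbb E[\sigma_N^{-a}]<\infty$ if and only if $a<a_N$.*

For $N\ge2m-d-2$ we have $a_N=(N-d)/p$. The number of coefficients drops out, and each further moment costs $p$ observations. This range cannot be enlarged for all degrees at once: when $p=2$, the critical order is smaller than $(N-d)/p$ for every $m\le N<2m-d-2$.

To see the difficulty, note that any $m-1$ points determine a polynomial $U$ vanishing on them. The design is nearly singular when the remaining points fall where $U$ is small. The Remez inequality then gives only the exponent $(N-m+1)/p$. The exact value requires showing that the first $m-1$ points rarely produce a badly degenerate $U$.

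We do this in two steps. Lemma A.3 shows that the Remez exponent doubles unless $U$ is small on a whole slab. Lemma A.5 shows that the zero sets of polynomials that are small on a slab can be approximated, at each resolution, with few parameters.

### 3.2 EXCEPTIONS IN HIGH DEGREE

Clustering near a point is a further source of singularity.

**Theorem 2.** *For $N\ge m$ and $1\le k\le p$, there is $c>0$ such that*
$$\mathbb P[\sigma_N\le t]\ge c\,t^{\,d(N-m+m_{k-1})/k},\qquad 0<t\le1.$$

For example, take $d=2$, $k=4$, and $N=m+10$. The exponent is $10$, while $a_N>10$ for all $p\ge16$.

Exceptions also occur with proportional oversampling. Fix $d\ge2$, and take $k=\lceil p/(4d)\rceil$ and $N=m+m_{k-1}$. As $p\to\infty$, we have $N/m\to1+(4d)^{-d}$, and the exponent in Theorem 2 is at most $(\frac12+o(1))a_N$. So the factor $2$ in the condition $N\ge2m-d-2$ cannot be replaced by a number arbitrarily close to one, even for large $p$.

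We do not determine the critical order for uncovered $N$. There the proof of Theorem 1 gives all moments of order below $\max\{2(N-m+1)/p,\ 1+(N-m)/p\}$.

## 4 CELL SIZES AND RATE RESTRICTIONS

### 4.1 MINIMAL CELL SIZES

The first result concerns expected loss.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $q\ge a_\tau$, then $\mathbb E\|\hat\mu_\tau-\mu\|_q^q=\infty$ for all $n\ge\tau$ and $J\ge2$.*

*(b) If $q<a_\tau$ and $\tau$ is covered, then, whenever $J^d\le n$,*
$$\mathbb E\|\hat\mu_\tau-\mu\|_q^q\le C\big\{(J^d/n)^{q/2}+J^{-sq}\big\}.$$

With $J\asymp n^{1/(2s+d)}$, part (b) gives the rate of Stone (1982). Suppose that $p\le2$, $d=1$, $d\ge4p^5$, or $q\ge2(m-d-1)/p$. Then the risk has this order if
$$\tau>\max\{m-1+q,\ d+pq\},$$
and it is infinite otherwise.

**Example: Two Covariates.** The quadratic fits simulated by CF have $m=6$. Their $L_4$ and $L_8$ risks are finite exactly when $\tau\ge11$ and $\tau\ge19$, respectively. The Gaussian count would suggest $10$ and $14$. For cubic fits, the $L_6$ risk is finite exactly when $\tau\ge21$. ■

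### 4.2 THE SHARP RATE RESTRICTION

With a smaller $\tau$, convergence in probability depends on how rare the small cells are. Put
$$\gamma_n=\frac{n\underline f}{J^d\log J^d}.$$

**Theorem 4.** *Let Assumption 1 hold with $q>a_\tau$, and let $J\to\infty$ with $J^d\le n$.*

*(a) If $\tau$ is covered and $\liminf\gamma_n>1-a_\tau/q$, then $\|\hat\mu_\tau-\mu\|_q=O_p\big((J^d/n)^{1/2}+J^{-s}\big)$.*

*(b) If $\limsup\gamma_n<1-a_\tau/q$, then $\|\hat\mu_\tau-\mu\|_q\to\infty$ in probability.*

Theorem 1 of CF assumes $\gamma_n\to\infty$. Since $\tau=m$ is always covered and $a_m=1$, the mean-square rate for $\hat\mu_m$ holds under $\liminf\gamma_n>\frac12$, in every dimension and every positive degree. The constant $\frac12$ cannot be lowered, whichever generalized inverse is used in the rank-deficient cells.

## A PROOF OF THEOREMS

Constants $c,C>0$ may depend on $d$, $p$, $N$, and fixed exponents. We write $|A|$ for the volume of a set, and put
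$$V_u(t)=|\{z\in\mathcal C:|u(z)|\le t\}|,\qquad \nu=N-m+1,\qquad \nu_0=m-d-1.$$
Let $U\in\mathcal P_p$ have unit norm and vanish at $Z_1,\dots,Z_{m-1}$. It is almost surely unique up to sign.

Given a hyperplane $H$ meeting $\mathcal C$, write $z=(x,y)$, where $x$ is the signed distance to $H$ and $y$ is the component of $z$ parallel to $H$. Expand $u=\sum_ix^iu_i(y)$ and define
$$\phi_{u,H}(r)=\max_i\ r^i\sup_{|y|\le1}|u_i(y)|.$$
By equivalence of norms, $\phi_{u,H}(1)\asymp\|u\|$. Likewise, for fixed $C$, $\phi_{u,H}(r)$ is comparable to the supremum of $|u|$ on the slab $\{|x|\le Cr,\ |y|\le C\}$.

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.** *Let $u\in\mathcal P_p$ and $1\le j\le p$. Within a fixed bounded set, the points where $|u|\le t$ and $\max_{|\beta|\le j}|\partial^\beta u|\ge\eta$ have volume at most $C(t/\eta)^{1/j}$. In particular, $V_u(t)\le Ct^{1/p}$ if $\|u\|=1$.*

*Proof.* We may assume $t<\eta$. Each derivative of order $i$ is a linear combination of directional derivatives $\partial_v^i$, with $v$ in a fixed finite set. It therefore suffices to consider $\{|u|\le t,\ |\partial_v^iu|\ge c\eta\}$ with $1\le i\le j$. A line parallel to $v$ meets this set in boundedly many intervals. On an interval of length $L$, the $i$-th difference with step $L/i$ gives $c\eta(L/i)^i\le2^it$. Apply Fubini's theorem. □

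**Lemma A.2.** *We have $\mathbb E[V_U(ct)^\nu]\le\mathbb P[\sigma_N\le t]\le C\,\mathbb E[V_U(Ct)^\nu]$. Consequently, a bound $\mathbb P[\sigma_N\le t]\le Ct^a$ implies $\mathbb P[\sigma_{N+1}\le t]\le Ct^{a+1/p}$.*

*Proof.* The first inequality follows from $\sigma_N^2\le\sum_{i\ge m}U(Z_i)^2$.

For the second, let $G=\sum_iR(Z_i)R(Z_i)'$. For a set $I$ of $m-1$ indices, put $U_I(z)=\det[(R(Z_i))_{i\in I},R(z)]$. The Cauchy–Binet formula gives
$$U_I(Z_i)^2\le\det G,\qquad \sum_I\|U_I\|^2=\det G\cdot\operatorname{tr}G^{-1}\ge\det G/\sigma_N^2.$$
So for some $I$ we have $|U_I(Z_i)|\le C\sigma_N\|U_I\|$ for all $i$. Take a union bound over $I$. The last assertion follows from Lemma A.1. □

**Lemma A.3.** *Let $d,p\ge2$, $0<\theta<2/p$, and $0<\kappa<1$. Suppose that $0\ne u\in\mathcal P_p$ and that $|u|\le t$ on a compact set $A\subset\mathcal C$ of positive volume. Then there are a hyperplane $H$ meeting $A$ and a number $\delta\in(0,1]$ such that*
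$$|A|\le C\big\{t^\theta\,\delta/\phi_{u,H}(\delta)^\theta\big\}^{1-\kappa}.$$

*Proof.* Consider the following local property.

(L) For each nonzero $u^*\in\mathcal P_p$ there is a finite union of hyperplanes $\mathcal H$ such that every $z\notin\mathcal H$ has a neighborhood $O$ with $|O\cap\{|u|\le t\}|\le Ct^\theta$, for all $t>0$ and all $u$ near $u^*$. The constant may depend on $u^*$ and $z$.

*Step 1: (L) implies the lemma in the same dimension.* Choose a convex body $B\subset\mathcal C$ for which $|A\cap B|/|B|^\kappa$ is at least half its supremum. Comparison with $\mathcal C$ gives $|A|\le2|A\cap B|^{1-\kappa}$.

By John's theorem there is an affine map $T$ with $B\subset T(\mathcal C)$ and $|T(\mathcal C)|\asymp|B|$, whose linear part has singular values $\delta_1\le\dots\le\delta_d\le C$. Put $A'=T^{-1}(A\cap B)$. The intersection of $B$ with a slab is convex, so the choice of $B$ gives
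$$|A'\cap\Sigma|\le Cw^\kappa|A'|\quad\text{for every slab $\Sigma$ of width $w$.}\tag{A.1}$$

Fix $u^*$ of unit norm. By (A.1), a small open neighborhood of $\mathcal H$, chosen independently of $A'$, contains at most half of $A'$. Cover the rest of $\mathcal C$ by finitely many neighborhoods from (L). This gives $|A'|\le C\sup_{A'}|g|^\theta$ for all $g\in\mathcal P_p$ near $u^*$. By compactness, the same bound holds for all $g$ of unit norm. Hence
$$|A\cap B|\le C|B|\,(t/\|u\circ T\|)^\theta.$$

Let $H$ pass through a point of $A\cap B$, orthogonally to the left singular vector belonging to $\delta_1$, and put $\delta=\delta_1/\delta_2$. Then $T^{-1}$ maps $\{|x|\le\delta,\ |y|\le1\}$ into the ball of radius $C/\delta_2$ about the origin. So $\phi_{u,H}(\delta)\le C\delta_2^{-p}\|u\circ T\|$. Also $|B|\le C\delta\delta_2^2$. Since $p\theta<2$, we obtain $|A\cap B|\le Ct^\theta\delta/\phi_{u,H}(\delta)^\theta$, as required.

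*Step 2: (L) holds for $d=2$.* Factor $u^*$ as a constant times $\prod_ig_i^{k_i}$, with distinct real irreducible factors, and put $g=\prod_ig_i$. Since $g$ is squarefree, the set $\{g=0,\nabla g=0\}$ is finite. At any other point, the order of vanishing of $u^*$ is zero or one of the $k_i$. Moreover, $k_i>p/2$ forces $g_i$ to be affine. So outside finitely many lines the order is at most $\lfloor p/2\rfloor$, and Lemma A.1 gives (L).

*Step 3: (L) holds for $d\ge3$.* The case of constant $u^*$ is trivial. Otherwise factor $u^*$ as before, let $\mathcal H$ be the zero set of its affine factors, and fix $z\notin\mathcal H$. Choose a line on which $g$ has $\deg g$ distinct complex roots, and a two-dimensional plane $\Pi$ containing this line and $z$. Then $g|_\Pi$ is squarefree.

A line through $z$ in $\Pi$ therefore has multiplicity in $u^*|_\Pi$ equal to zero or to some $k_i$ with $g_i(z)=0$. Such a $g_i$ is not affine, so this multiplicity is at most $p/2$.

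Take $z$ as the origin of $\Pi$. By compactness, $\phi_{w,H}(\delta)\ge c\delta^{p/2}$ for all $\delta\le1$, all planar polynomials $w$ near $u^*|_\Pi$, and all lines $H$ passing near $z$. The lemma in dimension two now bounds the area of $\{|w|\le t\}$, within a small disc, by $Ct^{\theta'(1-\kappa')}$ for any $\theta'<2/p$ and $\kappa'\in(0,1)$. Choose $\theta'(1-\kappa')=\theta$ and integrate over nearby planes parallel to $\Pi$. □

**Lemma A.4.** *Let $W$ be a $D$-dimensional space of polynomials, $\Omega$ a bounded Borel set, $g$ a continuous function that is positive on $\Omega$, and $b\ge1$. There is a family of at most $C_Db^D$ sets with the following property. For each $w\in W$, some member contains $\Omega\cap\{|w|\le g\}$ and has volume at most $|\Omega\cap\{|w|\le2g\}|+|\Omega|/b$.*

*Proof.* We use the cutting lemma (Chazelle and Friedman 1990; Matoušek 2002, Section 6.5). Given $k$ hyperplanes in $\mathbb R^D$ and $1<r\le k$, the space can be divided into at most $C_Dr^D$ closed cells, each an intersection of at most $D+1$ half-spaces, such that at most $k/r$ of the hyperplanes meet the interior of any one cell.

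Assume $|\Omega|>0$, the other case being trivial. Consider the random hyperplane $\{w\in W:w(Z)=\xi g(Z)\}$, where $Z$ is uniform on $\Omega$ and $\xi$ is independent and uniform on $[-2,-1]\cup[1,2]$. The sets of hyperplanes meeting the interior of a possible cell form a semialgebraic class of bounded complexity, hence a Glivenko–Cantelli class. Apply the cutting lemma with $r=4b$ to a large sample of hyperplanes. This gives at most $C_Db^D$ full-dimensional cells covering $W$, each interior being met with probability at most $1/(2b)$.

To a cell $\Delta$ assign the set
$$\Omega_\Delta=\{z\in\Omega:|w'(z)|\le g(z)\text{ for some }w'\in\Delta\}.$$
Fix $w\in\Delta$. If $Z\in\Omega_\Delta$ and $|w(Z)|>2g(Z)$, the hyperplane strictly separates two points of $\Delta$ with conditional probability at least $\frac12$. Such values of $Z$ therefore fill a volume of at most $|\Omega|/b$. □

**Lemma A.5.** *Let $d,p\ge2$ and $0<\theta<2/p$. Put $M(u)=\sup\delta/\phi_{u,H}(\delta)^\theta$, the supremum being over $\delta\in(0,1]$ and hyperplanes $H$ meeting $\mathcal C$. Then $\mathbb E[M(U)^{\nu_0}]<\infty$.*

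*Proof.* By monotone convergence, it suffices to restrict the supremum to $\delta\ge\delta_0$ and to obtain a bound free of $\delta_0>0$. The supremum is then attained, say at $(H,\delta)$. Put $k_0=\lfloor p/2\rfloor+1$.

*Step 1: Discretization.* As a function of $\log r$, $\log\phi_{U,H}(r)$ is convex and piecewise linear, with integer slopes at most $p$. By maximality, its slopes for $\delta<r<1$ are at least $1/\theta$, hence at least $k_0$.

Round $\delta$ and the breakpoints down to powers of two, and keep the name $\delta$. We obtain a sequence $\delta=\rho_{k_0}\le\dots\le\rho_p\le\rho_{p+1}=1$ such that
$$\phi_{U,H}(r)\asymp\psi(r):=r^{k_0}\prod_{k=k_0+1}^p\max\{r,\rho_k\},\qquad\delta\le r\le2\sqrt d.\tag{A.2}$$
Also $M(U)\le C\delta/\psi(\delta)^\theta$. Changing the unit normal and offset of $H$ by $O(\delta)$ preserves (A.2), by the slab description of $\phi$. So we may take $H$ from a fixed net of $C\delta^{-d}$ hyperplanes.

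Fix the sequence $\rho$ and such an $H$. Let $\mathcal U$ be the set of unit polynomials satisfying (A.2), with the constants just obtained, and put $L=\log(4/\delta)$.

*Step 2: The zero set at resolution $\rho_k$.* Let $u\in\mathcal U$, $k_0\le k\le p$, and $j=p-k$. For $\rho_k\le r\le2\sqrt d$, (A.2) gives
$$\sup_{|y|\le\sqrt d}|u_i(y)|\le C\psi(\rho_k)\rho_k^{-i},\qquad\phi_{u,H}(r)\ge c\,\psi(\rho_k)(r/\rho_k)^k.\tag{A.3}$$
Let $C_1$ be a large constant. For $r\ge C_1\rho_k$ it follows that
$$\tilde u(x,y):=u(rx,y)/\phi_{u,H}(r)=x^kw(x,y)+O(1/C_1)$$
in norm, where $w\in\mathcal P_j$ and $\|w\|\asymp1$. Away from $x=0$, the polynomial $x^kw$ vanishes to order at most $j$. By compactness, for $C_1$ large,
$$\max_{|\beta|\le j}|\partial^\beta\tilde u|\ge c\quad\text{on }\{\tfrac12\le|x|\le1,\ |y|\le\sqrt d\}.\tag{A.4}$$
For $k=p$, this says that all zeros of $u$ in $\mathcal C$ satisfy $|x|\le C_1\rho_p$.

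For $k<p$, put $Q_ku=\sum_{i>k-j}x^iu_i(y)$. This belongs to the space $x^{k-j+1}\mathcal P_{2j-1}$, which has dimension $D_k=m_{2j-1}$. By (A.3), on $\mathcal C\cap\{|x|>C_1\rho_k\}$,
$$|u-Q_ku|\le g_k:=C_2\,\psi(\rho_k)(|x|/\rho_k)^{k-j}.$$
The zeros of $u$ in this region therefore satisfy $|Q_ku|\le g_k$.

Conversely, on a shell $r/2\le|x|\le r$ in this region, $|Q_ku|\le2g_k$ implies $|u|\le C(\rho_k/r)^j\phi_{u,H}(r)$. By (A.4) and Lemma A.1, these points have volume at most $Cr(\rho_k/r)$. Summing over dyadic shells,
$$|\mathcal C\cap\{|x|>C_1\rho_k,\ |Q_ku|\le2g_k\}|\le C\rho_kL.\tag{A.5}$$

*Step 3: Counting.* For $k=p,\dots,k_0$ we build a family $\mathcal F_k$ of sets of volume at most $C\rho_kL$, such that the zero set in $\mathcal C$ of each $u\in\mathcal U$ lies in some member. The family $\mathcal F_p$ has the single member $\mathcal C\cap\{|x|\le C_1\rho_p\}$.

Given $\Omega\in\mathcal F_{k+1}$, apply Lemma A.4 to $\Omega\cap\{|x|>C_1\rho_k\}$, with the space and the function $g_k$ from Step 2 and with $b=\rho_{k+1}/\rho_k$. Add $\mathcal C\cap\{|x|\le C_1\rho_k\}$ to each resulting set, and keep the sets of volume at most $C\rho_kL$. By (A.5), these form a family $\mathcal F_k$ with the required property. Setting $D_p=0$, we get
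$$\#\mathcal F_{k_0}\le C\prod_k(\rho_{k+1}/\rho_k)^{D_k}.$$

If $U\in\mathcal U$, then $Z_1,\dots,Z_{m-1}$ all lie in one member of $\mathcal F_{k_0}$. Sum over these members and over the net of hyperplanes, and use $\delta=\prod_k\rho_k/\rho_{k+1}$. The probability that the sequence $\rho$ occurs is then at most
$$C\delta^{-d}(\delta L)^{m-1}\prod_k(\rho_{k+1}/\rho_k)^{D_k}=CL^{m-1}\prod_k(\rho_k/\rho_{k+1})^{\nu_0-D_k}.$$

The ratio $m_i/(i+1)$ is nondecreasing in $i$. Also $m_{p-1}\le\nu_0$, because $m-m_{p-1}\ge\binom{d+1}2\ge d+1$. Since $2j<p$, it follows that $D_k\le2j\nu_0/p$, that is, $\nu_0-D_k\ge\nu_0(2k/p-1)$. As $\psi(\delta)=\prod_k(\rho_k/\rho_{k+1})^k$, the probability is at most $CL^{m-1}(\psi(\delta)^{2/p}/\delta)^{\nu_0}$. Therefore
$$\mathbb E[M(U)^{\nu_0}]\le C\sum_\rho L^{m-1}\psi(\delta)^{(2/p-\theta)\nu_0}.$$
The sum converges, since $\psi(\delta)\le\delta$ and there are at most $CL^p$ sequences for each dyadic $\delta$. □

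The next lemma treats high dimensions. Let $\mathcal G$ be the event that $\sum_i(Z_i-\bar Z)(Z_i-\bar Z)'\ge I/64$.

**Lemma A.6.** *If $p\ge3$, $d\ge4p^5$, and $\nu\le\lceil\nu_0/(p-1)\rceil$, then $\mathbb P[\{\sigma_N\le t\}\cap\mathcal G]\le Ct^\nu$.*

*Proof.* We may assume that $t$ is small. Put $h=2p^2m_{p-1}$ and $n_1=m-h$. Note that $\omega:=m_{p-1}/m=p/(d+p)\le1/(4p^4)$.

*Step 1: A nondegenerate derivative.* Let $\mathcal L_k$ be the set of polynomials $\pm\ell^k$ with $\ell$ affine. On the event in question, choose a unit $u$ with $\sum_iu(Z_i)^2\le t^2$. On $\mathcal G$ we have $\max_i|\ell(Z_i)|\ge c\|\ell\|$, so $\operatorname{dist}(u,\mathcal L_p)\ge c$.

The polynomials $pu-z'\nabla u,\ \partial_1u,\dots,\partial_du$ correspond to the partial derivatives of the homogenization of $u$. Suppose their span lay in $\mathcal L_{p-1}$. It would then be one-dimensional, since $\ell_1^{p-1}\pm\ell_2^{p-1}\notin\mathcal L_{p-1}$ for independent $\ell_1,\ell_2$. This would force $u\in\mathcal L_p$.

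By compactness, some combination $g$ of these polynomials, with bounded coefficients, therefore satisfies $\operatorname{dist}(g,\mathcal L_{p-1})\ge c_1$. Every $g\in\mathcal P_{p-1}$ at this distance has $\phi_{g,H}(\delta)\ge c\delta^{p-2}$. Lemma A.3 in degree $p-1$ gives
$$V_g(\eta)\le C\eta^\theta\quad\text{for every }0<\theta<1/(p-2).\tag{A.6}$$

*Step 2: Points with small gradient.* At the cost of a union bound, assume that $|\nabla u|$ is smallest at $Z_1,\dots,Z_{n_1}$. Let $\eta$ be the least number of the form $2^iC_3t$, $i\ge0$, that bounds $|\nabla u|$ at these points. Here $C_3$ is a large constant, and $\eta\le C$.

Then the following event $E_\eta$ occurs: some $g\in\mathcal P_{p-1}$ with $\operatorname{dist}(g,\mathcal L_{p-1})\ge c_1$ satisfies $|g(Z_i)|\le C\eta$ for all $i\le n_1$.

Among these $n_1$ points choose $m_{p-1}$ that maximize the absolute interpolation determinant for $\mathcal P_{p-1}$. By Cramer's rule, the others lie in the set where all the associated Lagrange polynomials are at most one in absolute value. This set depends only on the chosen points, and on $E_\eta$ it lies in $\{|g|\le C\eta\}$. A union bound and (A.6) give
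$$\mathbb P[E_\eta]\le C\eta^{\theta(n_1-m_{p-1})}.$$

*Step 3: The other points.* Condition on the first $n_1$ points, and let $\Delta$ be the product of the $n_1$ singular values of their design matrix. Consider the unit polynomials with $\sum_{i\le n_1}u(Z_i)^2\le t^2$. Their $t$-neighborhood has volume at most $Ct^{n_1+1}/\Delta$. Indeed, the coordinates in the row space lie in a box of volume $Ct^{n_1}/\Delta$, and the squared norm of the other $h\ge2$ coordinates is then fixed to within $Ct$.

These polynomials are thus covered by $Ct^{1-h}/\Delta$ balls of radius $t$. Let $u'$ be the center of a ball containing $u$. If $\eta>C_3t$, each of the remaining $\nu+h-1$ points satisfies $|u'|\le Ct$ and $|\nabla u'|\ge\eta/4$. By Lemma A.1, this has probability at most $Ct/\eta$ for each point. If $\eta=C_3t$, that bound is trivial. Hence
$$\mathbb P[\{\sigma_N\le t\}\cap\mathcal G]\le Ct^\nu\sum_\eta\eta^{-(\nu+h-1)}\,\mathbb E[\Delta^{-1}\mathbf 1_{E_\eta}].\tag{A.7}$$

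*Step 4: Moments of $\Delta^{-1}$.* By Gram–Schmidt, $\Delta=\prod_{i\le n_1}\max\{|w(Z_i)|:w\in W_i,\|w\|\le1\}$. Here $W_i$ consists of the polynomials vanishing at $Z_1,\dots,Z_{i-1}$, so $\dim W_i>h$.

For $l=1,\dots,2p^2$, choose successively a nonzero $w_l\in W_i$ that is homogeneous of degree $p$ and satisfies $\partial_{v_1}w_l=\dots=\partial_{v_{l-1}}w_l=0$. This imposes at most $lm_{p-1}\le h$ linear conditions. Scale $w_l$ so that its maximum modulus on the unit sphere is one, and let $v_l$ be a maximizer.

The $v_l$ are orthonormal. In coordinates along them, $w_l$ does not depend on the first $l-1$ coordinates, and is monic up to sign, of degree $p$, in the $l$-th. Integrating the coordinates in order gives
$$|\{z\in\mathcal C:\max_l|w_l(z)|\le r\}|\le Cr^{2p}.$$
Successive conditioning now yields $\mathbb E[\Delta^{-b}]<\infty$ for $0<b<2p$.

*Step 5: Summation.* By Hölder's inequality and Step 2, the sum in (A.7) is bounded provided that
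$$\Big(1-\frac1{2p}\Big)\frac{m-h-m_{p-1}}{p-2}>\nu+h-1.$$
Multiply both sides by $(p-2)/m$. The left side is then at least $1-\frac1{2p}-(2p^2+1)\omega$. Since $\nu-1<m/(p-1)$, the right side is less than $1-\frac1{p-1}+2p^2(p-2)\omega$. The difference exceeds $\frac1{2p}-2p^3\omega\ge0$. □

**Lemma A.7.** *For all $d,p\ge1$ and $0<a<1$, $\mathbb E[|U(Z_m)|^{-a}]<\infty$.*

*Proof.* Let $L_1,\dots,L_m$ be the Lagrange polynomials of $Z_1,\dots,Z_m$. Then $1/|U(Z_m)|=\|L_m\|$. This is at most a constant times the largest $|\partial_v^kL_m(Z_m)|$, over $k\le p$ and finitely many unit vectors $v$.

Fix $v$. The matrix $A_{ji}=\partial_vL_i(Z_j)$ represents $\partial_v$ in the Lagrange basis, so it is nilpotent. By Cramer's rule, $[(I-tA)^{-1}]_{mm}=\det(I-tA^{(m)})$, where $A^{(m)}$ omits the last row and column. Thus, for $k\ge1$, the quantity $\partial_v^kL_m(Z_m)=(A^k)_{mm}$ is up to sign a sum of principal minors of $A$.

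Let $x_j=v'Z_j$. Differentiating the interpolation conditions gives $\partial L_i/\partial x_j=-A_{ji}L_j$, so
$$\frac{\partial\log|L_i(0)|}{\partial x_j}=-\frac{L_j(0)}{L_i(0)}A_{ji}.$$
Diagonal conjugation preserves principal minors, and each $L_i(0)$ is a ratio of nonzero polynomials in the points. Each principal minor is therefore a signed sum of boundedly many Jacobians $\mathcal J=\det(\partial\log|F_i|/\partial x_j)$, where the $F_i$ are polynomials of bounded degree.

Fix the coordinates that are not differentiated, and normalize the $F_i$ to unit norm. By Bézout's theorem, the map $(\log|F_i|)_i$ has boundedly many nondegenerate preimages of each point. The area formula then bounds the integral of $|\mathcal J|$ over $\{\min_i|F_i|\ge2^{-l}\}$ by $C(1+l)^m$. By Lemma A.1, the complement of this set has volume at most $C2^{-cl}$. Hölder's inequality gives
$$\int|\mathcal J|^a\le C\sum_{l\ge0}(1+l)^{ma}2^{-cl(1-a)}<\infty,$$
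uniformly in the fixed coordinates. □

### A.2 EXISTENCE OF MOMENTS

*Proof of Theorem 1(a).* The vectors $R(z)$ and $\partial_1R(z)$ are independent, and the values of $R$ span $\mathbb R^m$. So $\det[R(Z_1),\dots,R(Z_{m-1}),\partial_1R(Z_1)]$ is a nonzero polynomial in the points, and $\nabla U(Z_1)\ne0$ almost surely. Hence $\inf_{t\le1}V_U(t)/t>0$ almost surely, and Lemma A.2 gives the lower bound $ct^{N-m+1}$.

Apply this conclusion in degree one. With probability at least $c\delta^{N-d}$, some unit affine $\ell$ satisfies $|\ell(Z_i)|\le\delta$ for all $i$. Taking $u=\ell^p/\|\ell^p\|$ gives $\sigma_N\le C\delta^p$, and so the lower bound $ct^{(N-d)/p}$. □

*Proof of Theorem 1(b).* For $p=1$, use Lemmas A.1 and A.2. For $N=m$, use Lemmas A.2 and A.7. The last part of Lemma A.2 then gives every exponent below $1+(N-m)/p$, which equals $a_N$ when $d=1$.

Now let $d,p\ge2$. Lemma A.3 gives $V_U(t)\le C(t^\theta M(U))^{1-\kappa}$. For $\nu\le\nu_0$, Lemmas A.2 and A.5 therefore give every exponent below $2\nu/p$. When $p=2$, this equals $a_N$. When $\nu=\nu_0$, that is $N=2m-d-2$, it equals $(N-d)/p$ for every $p$. Lemma A.2 extends the latter result to all larger $N$.

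It remains to treat $p\ge3$ and $d\ge4p^5$. The two terms in $a_N$ cross at $\nu=\nu_0/(p-1)$. By Lemma A.2, we may thus assume $\nu\le\lceil\nu_0/(p-1)\rceil$.

Let $G_1,\dots,G_N$ be independent standard normal vectors. Write $G_i=\bar G+SQ_i$, where $S$ is the symmetric square root of $\sum_i(G_i-\bar G)(G_i-\bar G)'$. Then $\bar G$, $S$, and $Q=(Q_i)$ are independent, and $|Q_i|\le1$. Write $\sigma(G)$ and $\sigma(Q)$ for the smallest singular values of the two polynomial design matrices. On $\mathcal C^N$, the density of $G$ is bounded above and away from zero.

The event $\{|\bar G|\le\frac14,\ I/8\le S\le I/4\}$ has positive probability and is independent of $Q$. On this event the $G_i$ lie in $\mathcal C$, satisfy the inequality defining $\mathcal G$, and have $\sigma(G)\asymp\sigma(Q)$. Lemma A.6 therefore gives $\mathbb P[\sigma(Q)\le t]\le Ct^\nu$.

Whenever all $G_i$ lie in $\mathcal C$, an affine change of variables gives $\sigma(G)\ge c\lambda_{\min}(S)^p\sigma(Q)$. Hence
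$$\mathbb E[\sigma_N^{-a}]\le C\,\mathbb E[\lambda_{\min}(S)^{-pa}]\ \mathbb E[\sigma(Q)^{-a}].$$
Each diagonal entry of $S^{-2}$ is the reciprocal of a $\chi^2_{N-d}$ variable. So the right side is finite when $pa<N-d$ and $a<\nu$. □

*Proof of Theorem 2.* Put $r=N-m+m_{k-1}$. With probability at least $c\delta^{dr}$, the points $Z_2,\dots,Z_{r+1}$ lie within $\delta$ of $Z_1$. Require $u$ to vanish to order $k$ at $Z_1$, and to vanish at the other $m-m_{k-1}-1$ points. These are $m-1$ linear conditions, so some unit $u$ satisfies them. It has $|u(Z_i)|\le C\delta^k$ for all $i$. □

### A.3 CELL SIZES AND RATE RESTRICTIONS

In this section constants may depend on $\tau$ and on the constants in Assumption 1, but not on $n$, $J$, or $N_j$. Rescale each cell to $\mathcal C$. Let $\hat\beta_j$ be the coefficient vector in these coordinates, and let $\hat\sigma_j$ be the smallest singular value of the cell's design matrix. Given the assignment of observations to cells, the cells are independent, and their rescaled covariates are i.i.d. with densities between $c$ and $C$. Put $\pi_j=\mathbb P[X\in P_j]\asymp J^{-d}$.

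*Proof of Theorem 3(a).* Suppose $N_j=\tau$. Let $\mathbf Y$ be the vector of responses in the cell, and let $w$ be a unit left singular vector belonging to $\hat\sigma_j$. Then $|\hat\beta_j|\ge|w'\mathbf Y|/\hat\sigma_j$.

Condition on the covariates, put $b=\mathbb E[w'\mathbf Y]$, and choose $i$ with $|w_i|\ge\tau^{-1/2}$. Jensen's inequality gives
$$\mathbb E|w'\mathbf Y|\ge\mathbb E|b+w_i\varepsilon_i|\ge\tfrac12|w_i|\,\mathbb E|\varepsilon_i|\ge c.$$
The conditional second moment is bounded. By the Paley–Zygmund inequality, $|w'\mathbf Y|\ge c$ with conditional probability at least $c$. Theorem 1(a) now gives
$$\mathbb P\big[|\hat\beta_j|\ge t\ \big|\ N_j=\tau\big]\ge ct^{-a_\tau},\qquad t\ge1.\tag{A.8}$$
Since $\mathbb P[N_j=\tau]>0$ and $\|\hat\mu_\tau\|_q^q\ge cJ^{-d}|\hat\beta_j|^q$, the risk is infinite for $q\ge a_\tau$. □

*Proof of Theorem 3(b).* Suppose $N_j=N\ge\tau$, and form $\lfloor N/\tau\rfloor$ disjoint blocks of $\tau$ observations. Then $\hat\sigma_j^2$ is at least the sum of the corresponding quantities for the blocks. Jensen's inequality and Theorem 1(b) give $\mathbb E[\hat\sigma_j^{-q}|N_j=N]\le CN^{-q/2}$.

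The errors contribute $\sum_iw_i\varepsilon_i$ to $\hat\beta_j$, where the vectors $w_i$ depend only on the covariates and $\sum_i|w_i|^2\le m\hat\sigma_j^{-2}$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the conditional $q$-th moment of this sum is at most $C\hat\sigma_j^{-q}$. The polynomial approximation error contributes at most $C\sqrt N J^{-s}/\hat\sigma_j$. In trimmed cells the estimation error is bounded. Therefore
$$\mathbb E\Big[\sup_{P_j}|\hat\mu_\tau-\mu|^q\Big]\le C\,\mathbb E[(1+N_j)^{-q/2}]+CJ^{-sq}.$$
For binomial $N_j$ we have $\mathbb E[\prod_{l=1}^k(N_j+l)^{-1}]\le(n\pi_j)^{-k}$ for every $k$. By Jensen's inequality, the first term is thus at most $C(J^d/n)^{q/2}$. Sum over the cells with weights $\pi_j$. □

*Proof of Theorem 4(a).* Choose a covered $\tau'>\tau$ with $a_{\tau'}>q$. By Theorem 3(b), it suffices to bound $\hat\mu_\tau-\hat\mu_{\tau'}$.

Choose $0<a<a_\tau$ and $\eta\in(0,1)$ such that $(1-\eta)\gamma_n\ge1-a/q$ for large $n$, and put $\lambda=n\underline f/J^d$. Theorem 1(b) bounds $\mathbb E[|\hat\beta_j|^a|N_j]$ when $\tau\le N_j<\tau'$. Also $\mathbb P[N_j<\tau']\le C(1+\lambda)^{\tau'}e^{-\lambda}$. Since $a<q$,
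$$\mathbb E\|\hat\mu_\tau-\hat\mu_{\tau'}\|_q^a\le CJ^{-da/q}\sum_j\mathbb P[N_j<\tau']\le C(1+\lambda)^{\tau'}e^{-\eta\lambda}\le C\lambda^{-a/2}.$$
Markov's inequality completes the proof. □

*Proof of Theorem 4(b).* Choose $\gamma$ with $\limsup\gamma_n<\gamma<1-a_\tau/q$. By continuity of $f$, at least $cJ^d$ cells near a minimizer of $f$ satisfy $\underline f\le n\pi_j\le\gamma\log J^d$ for large $n$. For these cells, $\mathbb P[N_j=\tau]\ge cJ^{-d\gamma}$. For $j\ne l$, the multinomial formula gives
$$\mathbb P[N_j=N_l=\tau]\le\{(1-\pi_j)(1-\pi_l)\}^{-\tau}\,\mathbb P[N_j=\tau]\,\mathbb P[N_l=\tau].$$
By Chebyshev's inequality, with probability tending to one at least $cJ^{d(1-\gamma)}$ cells have exactly $\tau$ observations.

Choose $\eta>0$ with $a_\tau(1/q+\eta)<1-\gamma$. By (A.8) and conditional independence, with probability tending to one some such cell has $|\hat\beta_j|\ge J^{d(1/q+\eta)}$. On that event $\|\hat\mu_\tau\|_q\ge cJ^{d\eta}$, while $\mu$ is bounded. □
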